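# Who Wins under a Random Utility Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model defines a voting rule: estimate a score for each alternative by maximum likelihood, and sort. With log-concave noise the estimation is a concave program. We show that sorting its solution is nevertheless hard. For the Plackett-Luce model, determining the winner is polynomial-time equivalent to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. This holds already for a fixed, though large, number of total orders. On $m$ alternatives the winner's lead can then be as small as $2^{-2^{\Omega(m)}}$, which is tight. When ballots list only their top alternatives, hardness and doubly exponentially small gaps hold for every positive, sufficiently smooth log-concave noise density, including the normal. In both settings, if the number of agents may grow, it is PosSLP-hard even to find a ranking with Kendall correlation $m^{-1+\epsilon}$ with the estimate.

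## 1 Introduction

Rank aggregation is often treated as statistical estimation. Ballots are modeled as noisy observations of a hidden state, and the social ranking is read off from the maximum likelihood estimate (MLE). The choice of model then determines both what the rule selects and whether it can be computed.

Condorcet's model leads to Kemeny's rule [18], whose winner problem is $\Theta_2^P$-complete [10]. That rule was recently shown to be hard even for three agents [12, 15].

Random utility models (RUMs) appear to avoid this difficulty. The Plackett-Luce (P-L) model can be fitted by simple iterations [11]. Azari Soufiani, Parkes and Xia [3] proved that the log-likelihood is concave for every log-concave noise density, related the boundedness of its maximizers to a condition of Ford [8], and proposed a Monte Carlo EM (MC-EM) algorithm. Later work gives conditions for strict concavity and faster estimators [19], and bounds the number of samples needed to recover the true ranking up to a tolerance [2].

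A voting rule, however, returns the *order* of the scores. In [3] this is viewed as an advantage, since the algorithm may stop once its error is small compared with the differences between scores. We know of no earlier work on how small these differences can be, or on the complexity of the resulting rule.

The answer involves PosSLP, introduced by Allender et al. [1]. Polynomial time with a PosSLP oracle captures polynomial time with unit-cost exact rational arithmetic, and it includes polynomial identity testing and the sum-of-square-roots problem. PosSLP lies in the counting hierarchy [1, 13]. It is not known to be in NP or to be NP-hard, although a conditional hardness result is known [5].

### 1.1 Our Contributions

We show that the guarantees of [3] cannot be strengthened to a polynomial-time algorithm for the winner unless PosSLP is in P.

- For P-L, the winner problem is PosSLP-hard with a fixed number of total orders. The winner's lead can be positive and at most $2^{-2^{m/12}}$ (Theorem 1).
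- For the partial orders considered in [3], hardness and doubly exponentially small gaps hold for every positive log-concave noise density with five continuous, integrable derivatives (Theorem 2).
- In both settings, with polynomially many agents, it is PosSLP-hard to reach Kendall correlation $m^{-1+\epsilon}$ with the MLE (Theorem 3).
- For P-L with total orders, Theorem 1 is tight. A PosSLP oracle suffices, and with $n$ agents every nonzero gap is at least $2^{-2^{O(nm)}}$ (Theorem 4).

The closest results we know are the PosSLP-hardness of semidefinite feasibility [17] and of threshold questions for branching processes [7]. The latter has a matching upper bound by Newton's method [6], and our upper bound follows the method of [1, 6]. We also borrow two devices: storing a number as a numerator and a denominator (as in [1]), and doing arithmetic through Taylor expansions at a scale made tiny by repeated squaring (as in [14]).

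The new difficulty is that a profile of a fixed number of total orders has no numerical coefficients to choose. Moreover, every ballot couples all the alternatives, so one gate can easily drown the much smaller signal of another. We store each number as a ratio of score differences among three nearly tied alternatives. Symmetry then cancels the interference exactly, and the unknown strength of each gate cancels from the ratio.

## 2 RUMs and Straight-Line Programs

There are $m$ alternatives with scores $\theta\in\mathbb R^m$. An agent has utilities $X_u=\theta_u+\zeta_u$, where the $\zeta_u$ are independent with density $f$. A *ballot* lists the agent's top alternatives in decreasing order of utility. It is a *total order* if it lists all of them, and a *partial order* otherwise. A profile $D$ is an explicit list of $n$ ballots $\pi^1,\dots,\pi^n$, and
$$l(\theta;D)=\sum_i\log\Pr(\pi^i\mid\theta).$$
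This function is invariant under a common shift of the scores. If $f$ is log-concave, it is concave for both kinds of ballot [3, Theorem 1 and its proof]. All our profiles satisfy Ford's condition.

**Condition 1.** The directed graph with an edge $u\to v$ whenever some ballot places $u$ above $v$ is strongly connected.

The *winner problem* asks whether a given alternative has the largest score in some MLE. In all our profiles the MLE is unique up to shifts.

**Example 1 (Plackett-Luce).** Let the noise be Gumbel, and write $\lambda_u=e^{\theta_u}$ and $\lambda(S)=\sum_{u\in S}\lambda_u$. A *suffix* of a total order is the set of alternatives from some position downward. If $S$ is a suffix of $n_S$ ballots, then
$$l(\theta;D)=n\sum_u\theta_u-\sum_S n_S\log\lambda(S).\tag{1}$$
The second derivative of $\log\lambda(S)$ in a direction $\xi$ is the variance of $\xi_u$ under the probabilities $\lambda_u/\lambda(S)$. Hence $l$ is strictly concave modulo shifts.

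A ballot with $u$ above $v$ has probability at most $e^{\theta_u-\theta_v}$. Following paths as in [3], Condition 1 therefore gives
$$l(\theta;D)\ge l(0;D)\ \Longrightarrow\ |\theta_u-\theta_v|\le mn\log m!\quad\text{for all }u,v.\tag{2}$$
So the MLE exists and is unique up to shifts.

A *straight-line program* computes an integer $N$ from $1$ using $+$, $-$ and $\times$, with reuse of intermediate results. PosSLP asks whether $N>0$. Throughout, $\|\cdot\|$ is the maximum norm.

## 3 Stationary Points and Arithmetic

This section gives conditions under which a stationary point of a function carries out a straight-line program. Section 4 builds log-likelihoods that meet them.

### 3.1 Networks of Cells

A *cell* $c$ is a triple of alternatives $c_1,c_2,c_3$ with scores $\theta_c\in\mathbb R^3$. Put $Px=(x_1-x_3,\,x_2-x_3)$ and
$$v_c=(p_c,q_c)=P\theta_c,\qquad \delta_c=\|v_c\|.$$
The cell stores the number $\nu_c=p_c/q_c$. It is *flat* if $v_c=0$. To *shrink* it is to multiply $v_c$ by a factor in $[0,1]$ while keeping $\theta_{c,3}$ fixed, and to *flatten* it is to use the factor $0$. A function is *symmetric in $c$* if permuting the three scores of $c$ leaves it unchanged.

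A *network* is an acyclic graph of cells. Each cell $g$ is either a *seed*, with no inputs, or has two distinct inputs $h,h'$ and one of the following bilinear maps.

| type of $g$ | $B_g\big((p,q),(p',q')\big)$ |
|---|---|
| reset | $(qq',\ qq')$ |
| $\pm$ | $(pq'\pm qp',\ qq')$ |
| $\times$ | $(pp',\ qq')$ |
| output | $(pq',\ -pq')$ |

The *block* of $g$ consists of $g$ and its inputs. Given a program for $N$, we build a network in three steps.

1. Write a circuit for the odd integer $2N-1$ whose sources equal $1$, whose gates have two distinct inputs, and whose nodes each feed at most two gates. A value $x$ that is needed repeatedly is passed along a chain $x\cdot1,\ (x\cdot1)\cdot1,\dots$ with fresh sources, one link for each use. Delete the nodes with no path to the last gate. Let $s\ge1$ bound the number of gates.
2. Add an output cell $o$ whose inputs are the last gate and a fresh source.
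3. Choose $L\ge2s+2$, and make each source the top of its own *ladder*. A ladder has two cells on each of the levels $0,\dots,L-1$, and the source on level $L$. Level $0$ consists of seeds. Every other ladder cell is a reset cell whose inputs are the two cells one level below.

Every cell feeds at most two cells and has a path to $o$. Let $r$ be the number of cells, which is polynomial in the program length when $L=2s+2$.

We also use the *minimal network*, in which two sources feed $o$ directly. It corresponds to $N=1$, allows any $L\ge4$, and has $r=4L+3$.

For a cell $g$ with inputs $h,h'$, put $\beta_g=B_g(v_h,v_{h'})$ and $\mu_g=\delta_h\delta_{h'}$. Define integers $E^g_{ijk}$ by
$$\sum_{i,j,k=1}^3E^g_{ijk}x_iy_jz_k=\big\langle B_g(Px,Py),\ (2z_1-z_2-z_3,\ 2z_2-z_1-z_3)\big\rangle.\tag{3}$$
For a seed, put $\beta_g=(1,1)$, $\mu_g=1$ and $(E^g_k)_k=(1,1,-2)$. In every case $\|\beta_g\|\le2\mu_g$, the entries of $E^g$ have absolute value at most $6$, and summing $E^g$ over any one index gives zero.

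Finally, let $\rho_c$ be the largest $\delta$ among $c$, its inputs, and the other inputs of the cells that $c$ feeds.

### 3.2 Simulation

Consider a function $\ell=\ell_{\rm sym}+\sum_gR_g$ of the $3r$ scores with the following structure.

**(S)** The function $\ell_{\rm sym}$ is symmetric in every cell. Each $R_g$ is symmetric in every cell outside the block of $g$. If $g$ is not a seed, then $R_g$ vanishes whenever some cell of its block is flat.

Let $\ell_c$ be $\ell$ minus those $R_g$ whose block contains $c$. It is symmetric in $c$. So, given $\theta$, at the point obtained by flattening $c$ the Hessian of $\ell_c$ in the three scores of $c$ has the form $-\sigma_cI+\sigma_c'\mathbf 1\mathbf 1^\top$. This defines $\sigma_c$.

Let $K\ge1$ and $\eta=1/(400K)$. We call $\theta$ *good* if all $\delta_c\le\eta$, the functions above are $C^3$ near the points mentioned below, and the following two conditions hold.

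**(G1)** For every $c$ we have $\sigma_c>0$. At every point obtained by shrinking $c$, each entry of that Hessian is within $K\sigma_c\delta_c$ of its value at the flattened point.

**(G2)** For every $g$ there is a number $\gamma_g$ with $0<\gamma_g\le\eta\sigma_c/100$ for all cells $c$ in the block of $g$. At every point obtained by shrinking the cells of this block,
$$\big|\partial_{h_i}\partial_{h'_j}\partial_{g_k}R_g-\gamma_gE^g_{ijk}\big|\le K\gamma_g\rho_g.$$
For a seed, the left side is replaced by $|\partial_{g_k}R_g-\gamma_gE^g_k|$.

In these conditions $\delta_c$ and $\rho_g$ always refer to $\theta$ itself. Write $d_c=P\nabla_{\theta_c}$, $K_1=4K$ and $a_c=3\gamma_c/\sigma_c$. At a good point, $K_1\rho_c\le1/100$ and $0<a_c\le3\eta/100$.

**Lemma 1.** *At a good point, every cell $c$ satisfies*
$$\big\|\sigma_c^{-1}d_c\ell+v_c-a_c\beta_c\big\|\le K_1\rho_c(\delta_c+a_c\mu_c)+\sum_g\delta_g\delta_{c'}.\tag{4}$$
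*The sum is over the cells $g$ fed by $c$, and $c'$ denotes the other input of $g$.*

**Proof.** We estimate the terms of $\ell=\ell_c+R_c+\sum_gR_g$ in turn.

By symmetry, $d_c\ell_c=0$ when $c$ is flat. Integrating the Hessian from the flattened point to $\theta$ and using (G1) gives $\|d_c\ell_c+\sigma_cv_c\|\le4K\sigma_c\delta_c^2$.

Suppose $c$ has inputs $h,h'$. By (S), $\partial_{c_k}R_c$ vanishes when $h$ or $h'$ is flat. Therefore
$$\partial_{c_k}R_c(\theta)=\int_0^1\!\!\int_0^1\sum_{i,j\le2}v_{h,i}\,v_{h',j}\,\partial_{h_i}\partial_{h'_j}\partial_{c_k}R_c,$$
where the integration is over the factors by which $h$ and $h'$ are shrunk. If the third derivatives were exactly $\gamma_cE^c_{ijk}$, then (3) would give $d_cR_c=3\gamma_c\beta_c$. So (G2) yields $\|d_cR_c-3\gamma_c\beta_c\|\le8K\gamma_c\rho_c\mu_c$. For a seed this bound is immediate from (G2).

Suppose $c$ feeds $g$. The mixed derivatives of $R_g$ in (G2) are at most $7\gamma_g$ in absolute value. The same integral formula, now shrinking $g$ and $c'$, gives $\|d_cR_g\|\le56\gamma_g\delta_g\delta_{c'}\le\sigma_c\delta_g\delta_{c'}$.

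Adding the three estimates and dividing by $\sigma_c$ proves (4). $\square$

**Lemma 2.** *At a good stationary point of $\ell$, we have $\delta_o\le2^{-2^{L+1}}$ and*
$$\theta_{o,1}>\theta_{o,3}>\theta_{o,2}\ \text{ if }N>0,\qquad \theta_{o,2}>\theta_{o,3}>\theta_{o,1}\ \text{ if }N\le0.\tag{5}$$

**Proof.** We first show, by induction from the output backward, that
$$\delta_c\le3a_c\mu_c\le\mu_c,\qquad \|v_c-a_c\beta_c\|\le7K_1\rho_ca_c\mu_c.\tag{6}$$
If this holds for the cells $g$ fed by $c$, then $\delta_g\le\delta_c\delta_{c'}$. The sum in (4) is then at most $2\delta_c\rho_c^2\le K_1\rho_c\delta_c$. Since $d_c\ell=0$, we obtain
$$\|v_c-a_c\beta_c\|\le K_1\rho_c(2\delta_c+a_c\mu_c).$$
Hence $\delta_c\le2.01a_c\mu_c+0.02\delta_c$, and both parts of (6) follow.

By (6), a cell on level $i$ of a ladder has $\delta_c\le\eta^{2^i}$. The arithmetic cells and the output have $\delta_c\le\eta^{2^{L+1}}$, which proves the bound on $\delta_o$. It also follows that every source, every arithmetic cell and the output satisfy
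$$100K_1\rho_c\le\eta^{2^{L-1}-1}\le\omega:=2^{-2^L}.$$
We now follow the computation forward.

*Ladders.* We claim that $q_c>0$ and $|\nu_c-1|\le100K_1\rho_c\le1$. If the inputs of $c$ satisfy this, then $\mu_c\le4q_hq_{h'}$, and (6) gives
$$v_c=a_cq_hq_{h'}\big((1,1)+\xi\big),\qquad\|\xi\|\le28K_1\rho_c\le0.28.$$
The same holds for a seed, without the factor $q_hq_{h'}$. Thus $q_c>0$ and $|\nu_c-1|\le2\|\xi\|/0.72$, which proves the claim. In particular every source has $|\nu_c-1|\le\omega$.

*Arithmetic cells.* Let $N_c$ be the integer that the circuit computes at $c$, and put $M=2^{2^s}\ge4$. Then $|N_c|+1\le M$. Since $L\ge2s+2$, we have $M^{4s}\omega\le1/4$.

Suppose the inputs of a gate $c$ of type $\circ$ have positive $q$, and store their integers with error at most $\epsilon$, where $\omega\le\epsilon\le1$. Then $\mu_c\le M^2q_hq_{h'}$, and (6) gives
$$v_c=a_cq_hq_{h'}\big((\nu_h\circ\nu_{h'},\,1)+\xi\big),\qquad\|\xi\|\le M^2\omega\le1/4.$$
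So $q_c>0$ and $|\nu_c-N_c|\le2(2M\epsilon+M^3\omega)\le M^4\epsilon$. By induction, the $i$th gate has error at most $M^{4i}\omega\le1/4$.

*Output.* In the same way, $v_o$ is a positive multiple of $(\nu,-\nu)+\xi$, where $|\nu-(2N-1)|\le1/4$ and $\|\xi\|\le1/4$. Thus $p_o$ has the sign of $2N-1$ and $q_o$ has the opposite sign. This is (5). $\square$

## 4 Hardness of Winner Determination

Our profiles use one triple of alternatives for each cell other than $o$, together with $Q\ge1$ copies of $o$. Thus $m=3(r-1+Q)$. Let $A_i$ be the set of the $i$th members of the copies.

Each profile will be invariant under cyclic shifts of the copies. Its MLE, normalized to sum to zero, will be unique, and therefore constant on each $A_i$. We may then restrict the log-likelihood to score vectors that are constant on each $A_i$, and regard it as a function of $3r$ scores.

### 4.1 Plackett-Luce with Total Orders

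**Theorem 1.** *There is an absolute constant $n_0$ such that the following hold for P-L on profiles of $n_0$ total orders satisfying Condition 1.*

*(a) PosSLP reduces to the winner problem by a polynomial-time many-one reduction.*

*(b) For every $m=12L+9$ with $L\ge4$, some profile has a unique winner whose score exceeds the runner-up's by at most $2^{-2^{m/12}}$.*

**Proof.** Put $t=100\cdot9!$ and $n_0=7t$. The theorem needs only $Q=1$, but we allow general $Q$ for use in Theorem 3.

*Step 1: a symmetric profile.* Each cell lies in at most three blocks, so each block meets at most six others. Color the blocks with seven colors so that blocks of one color are disjoint.

For each color, partition the alternatives of the network into *parts*: the blocks of that color, and the remaining cells taken singly. Order the parts, putting first the part that contains $o$. Take $t$ ballots that list the parts in this order, such that all internal orders of each part are equally frequent. Each internal order then occurs at least $100$ times.

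A suffix of one of these ballots consists of a subset of one part together with all later parts. Its multiplicity within the color depends only on the part and the size of the subset. By (1), the log-likelihood is symmetric in every cell.

*Step 2: writing the gates.* Let $g$ have inputs $h,h'$, and consider the ballots of its block's color. Let $S_{ijk}$ consist of $h_i,h'_j,g_k$ and all parts after this block. Take a ballot in which the block ends with $g_{k'},g_k,h_i,h'_j$, and exchange $g_{k'}$ with $g_k$. This replaces the suffix $S_{ijk}$ by $S_{ijk'}$ and changes no other suffix.

Since $\sum_kE^g_{ijk}=0$, such exchanges can change the multiplicity of each $S_{ijk}$ by exactly $-E^g_{ijk}$. At most six ballots are needed for each $(i,j,k,k')$, so every internal order still occurs afterward. The exchanges add
$$R_g=\sum_{i,j,k}E^g_{ijk}\log\big(Z_g+\lambda_{h_i}+\lambda_{h'_j}+\lambda_{g_k}\big)$$
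to the log-likelihood, where $Z_g$ is the total weight $\lambda$ of the later parts. For a seed we exchange the last two members of its block, which adds $R_g=\sum_kE^g_k\log(Z_g+\lambda_{g_k})$.

Exchanges in different parts do not interfere, so we can make them for all $g$. Property (S) holds, because $Z_g$ is a sum over whole cells and $E^g$ sums to zero over each index. Condition 1 holds, because any two members of a block occur in both orders and the network is connected.

For $Q=1$ this is the profile, and $\ell$ is its log-likelihood. For $Q\ge2$, let copy $1$ play the role of $o$. Replace each ballot by six ballots, by prefixing the copies $2,\dots,Q$, all arranged internally by the same permutation of $\{1,2,3\}$. Then take all $Q$ cyclic shifts of the copies. Condition 1 still holds. Let $\ell$ be the restricted log-likelihood divided by $6Q$. The prefixes add only a term that is symmetric in every cell, so (S) holds with the same $R_g$.

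For every $Q$, the function $\ell_c$ comes from a profile in which some exchanges are omitted. It is therefore a linear function minus a nonnegative combination of terms $\log\lambda(S)$, where $S$ may be a multiset.

*Step 3: good points.* Take $K=40$, so that $\eta=1/16000$. We show that every point of
$$\Omega=\{\theta:\delta_c\le\eta\text{ for all }c\}$$
is good.

Let $H$ be minus the Hessian of $\ell_c$ in the scores of $c$. By Example 1, it is positive semidefinite with nonpositive off-diagonal entries. At the flattened point, its operator norm is therefore $\sigma_c$.

Between that point and any point obtained by shrinking $c$, each probability $\lambda_u/\lambda(S)$ changes by a factor within $e^{\pm2\delta_c}$. The same is then true of each variance, since $\operatorname{Var}\xi=\min_a\mathbb E(\xi-a)^2$. So $H$ changes by at most $(e^{2\delta_c}-1)\sigma_c\le3\delta_c\sigma_c$ in operator norm, as (G1) requires.

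Next,
$$\partial_{h_i}\partial_{h'_j}\partial_{g_k}R_g=E^g_{ijk}\cdot\frac{2\lambda_{h_i}\lambda_{h'_j}\lambda_{g_k}}{(Z_g+\lambda_{h_i}+\lambda_{h'_j}+\lambda_{g_k})^3},$$
and for a seed $\partial_{g_k}R_g=E^g_k\cdot\lambda_{g_k}/(Z_g+\lambda_{g_k})$. Let $\gamma_g>0$ be the value of the fraction when the whole block is flattened. At the points in (G2), the fraction lies within a factor $e^{\pm6\rho_g}$ of $\gamma_g$. The error is at most $6(e^{6\rho_g}-1)\gamma_g\le40\rho_g\gamma_g$.

It remains to compare $\gamma_g$ with $\sigma_c$ for a cell $c$ of the block. Let $S$ be the block together with all later parts, and put $w=\lambda_{c_3}/\lambda(S)$. The term $-\log\lambda(S)$ has coefficient at least $t$ in $\ell_c$. With the whole block flattened, $w\ge\gamma_g/6$. With only $c$ flattened, we therefore have $e^{-2\eta}\gamma_g/6\le w\le1/3$. Hence
$$\sigma_c\ge H_{33}\ge tw(1-w)\ge t\gamma_g/10\ge100\gamma_g/\eta.$$
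This completes (G1) and (G2).

*Step 4: the MLE lies in $\Omega$.* Since $0\in\Omega$, (2) shows that $\ell$ attains a maximum over $\Omega$, at some point $\theta$. Suppose that $\delta_c=\eta$ for some $c$. Lemma 1 gives
$$\|\sigma_c^{-1}d_c\ell+v_c\|\le2a_c+\tfrac1{100}(\eta+a_c)+2\eta^2<\eta/4.$$
Let $\xi\in\mathbb R^3$ be $\theta_c$ minus its mean. Then $|\xi_1|+|\xi_2|\le2\eta$ and $\langle v_c,(\xi_1,\xi_2)\rangle=\sum_i\xi_i^2\ge\eta^2/2$. Consequently
$$\langle\nabla_{\theta_c}\ell,\xi\rangle=\langle d_c\ell,(\xi_1,\xi_2)\rangle<0.$$
Moving $\theta_c$ slightly in the direction $-\xi$ stays in $\Omega$ and increases $\ell$, a contradiction.

So $\theta$ is interior to $\Omega$, and by concavity it is the MLE. It is good and stationary, so Lemma 2 applies.

*Step 5: the output cell is on top.* Let $Q=1$ and $\Lambda=\sum_u\lambda_u$. Suppose that $\theta_v\ge\theta_u$ for some $u\in o$ and $v\notin o$. By (1), each ballot with $u$ above $v$ contributes at least $\lambda_v/\Lambda$ to $\partial_u\ell-\partial_v\ell$. Indeed, $v$ belongs to every suffix containing $u$, and to at least one more.

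If $v$ is outside the block of $o$, then every ballot has $u$ above $v$, contradicting stationarity.

If $v$ is inside that block, then the $6t$ ballots of the other six colors have $u$ above $v$. The remaining color contributes $R_o$ plus a concave function that is invariant under exchanging $\theta_u$ and $\theta_v$. The contribution of this concave function to $\partial_u\ell-\partial_v\ell$ is nonnegative.

The block of $o$ is the first part of its color, so each logarithm in $R_o$ has argument at least $\Lambda/4$. Thus
$$|\partial_uR_o-\partial_vR_o|\le2\cdot9\cdot6\cdot4\,\lambda_v/\Lambda<6t\,\lambda_v/\Lambda,$$
which again contradicts stationarity.

The members of $o$ therefore have the three highest scores. By (5), $o_1$ wins exactly when $N>0$, which proves (a). For (b), use the minimal network. It has $m=12L+9$, and the lead is at most $\delta_o\le2^{-2^{L+1}}$. $\square$

### 4.2 General Location Families with Partial Orders

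Call $f$ *regular* if it is positive, log-concave and $C^5$, and its first five derivatives are integrable. The normal, Gumbel and logistic densities are regular.

**Theorem 2.** *Fix a regular density $f$, and consider profiles of partial orders satisfying Condition 1.*

*(a) PosSLP reduces to the winner problem by a polynomial-time many-one reduction.*

*(b) There is $\kappa>0$ such that, for infinitely many $m$, some profile of $m^{O(1)}$ ballots has an MLE, unique up to shifts, whose two highest distinct scores differ by at most $2^{-2^{\kappa m}}$.*

The likelihood now has no closed form, and two lemmas take the place of (1). In this subsection constants may depend on $f$.

**Lemma 3.** *There is a constant $C$ such that, for every ballot $\pi$ on $m\ge2$ alternatives, $\log\Pr(\pi\mid\theta)$ is $C^4$ on $\|\theta\|\le m^{-C}$. On that set, its partial derivatives of orders $1$ to $4$ are at most $m^C$ in absolute value.*

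**Proof.** Put
$$G(x)=\max_{1\le j\le4}\ \sup_{|y|\le1}\frac{|f^{(j)}(x-y)|}{f(x)}.$$
Since $|f^{(j)}(x-y)|\le|f^{(j)}(x)|+\int_{x-1}^{x+1}|f^{(j+1)}|$, we have $\mathbb EG(\zeta)<\infty$. Now
$$\frac{\Pr(\pi\mid\theta)}{\Pr(\pi\mid0)}=\mathbb E_0\Big[\prod_u\frac{f(X_u-\theta_u)}{f(X_u)}\ \Big|\ \pi\Big].$$
For $\|\theta\|\le1/m$, every partial derivative of the product of order at most four is bounded by $m^4\prod_u(1+G(X_u)/m)$. This bound is a symmetric function of the utilities, so at $\theta=0$ it is independent of their ranking. Its conditional expectation is therefore at most $m^4e^{\mathbb EG(\zeta)}$.

By dominated convergence, the ratio is $C^4$ with derivatives $O(m^4)$. It equals $1$ at $0$, so it is at least $1/2$ when $\|\theta\|$ is below a small constant times $m^{-5}$. The chain rule finishes the proof. $\square$

The function $\psi=-f'/f$ is nondecreasing and nonconstant, with $\mathbb E\psi(\zeta)=0$. Choose $x_0$ such that $\psi'(x_0)>0$ and $\alpha=\Pr(\zeta>x_0)$ is rational. Put $\chi=\psi'(x_0)/f(x_0)>0$. Let $\zeta_{(1)}>\dots>\zeta_{(m)}$ be the order statistics of $m$ independent draws from $f$.

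**Lemma 4.** *Suppose $j/m\to\alpha$, and put $Y_i=\psi(\zeta_{(j+i)})$ for $1\le i\le9$. Writing $\operatorname{cum}$ for the joint cumulant,*
$$m\,\mathbb E[2Y_1-Y_2-Y_3]\to3\chi,$$
$$m^3\operatorname{cum}(2Y_1-Y_4-Y_5,\ 2Y_2-Y_6-Y_7,\ 2Y_3-Y_8-Y_9)\to24\chi^3.$$

**Proof.** Let $F$ be the distribution function of $\zeta$, and put $J_i=-\log F(\zeta_{(j+i)})$. These are order statistics of standard exponentials. By Rényi's representation [16],
$$J_{i+1}-J_i=\frac{W_i}{m-j-i},$$
where $W_1,\dots,W_8$ are independent standard exponentials.

We have $Y_i=\phi(J_i)$ for the $C^1$ function $\phi(x)=\psi(F^{-1}(e^{-x}))$. Each $J_i$ tends in probability to $J_*=-\log(1-\alpha)$, and $\phi'(J_*)=-(1-\alpha)\chi$. Hence $m(Y_i-Y_{i+1})-\chi W_i\to0$ in probability.

The joint moments of order at most three converge as well. By binomial tail bounds, all $J_i$ lie in $[J_*/2,2J_*]$ outside an event of probability $e^{-\Omega(m)}$. When they do, $m|Y_i-Y_{i+1}|=O(W_i)$. To handle the exceptional event, note that for large $m$ monotonicity gives at least six draws with $|\psi(\zeta_u)|\ge|Y_i|$. Summing over six-tuples of distinct draws yields $\mathbb EY_i^6\le m^6(\mathbb E|\psi(\zeta)|)^6$. By Cauchy-Schwarz, the exceptional event contributes $o(1)$.

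The first limit is now $\chi\,\mathbb E[2W_1+W_2]=3\chi$. The second is $\chi^3$ times the joint cumulant of
$$2(W_1+W_2+W_3)+W_4,\qquad 2(W_2+\dots+W_5)+W_6,\qquad 2(W_3+\dots+W_7)+W_8.$$
Only $W_3$ and $W_4$ occur in all three, and each has third cumulant $2$. The joint cumulant is $2(8+4)=24$. $\square$

**Proof of Theorem 2.** Take any $Q\ge C_fr$, where the integer $C_f$ is large enough that $m$ is large and $Q'=\lfloor\alpha m/3\rfloor\le Q-1$.

*Step 1: the profile.* Let copy $1$ play the role of $o$. For a cell $g$ with inputs $h,h'$, and for each three permutations $\mathbf i,\mathbf j,\mathbf k$ of $\{1,2,3\}$, take $6+E^g_{i_1j_1k_1}$ copies of the list
$$h_{i_1},\ h'_{j_1},\ g_{k_1},\ h_{i_2},\ h_{i_3},\ h'_{j_2},\ h'_{j_3},\ g_{k_2},\ g_{k_3}.$$
For a seed, take $6+E^g_{k_1}$ copies of $g_{k_1},g_{k_2},g_{k_3}$.

Turn each list into $6Q$ ballots. First prefix the copies $2,\dots,Q'+1$ of $o$, all arranged internally by the same one of the six permutations. Then take all cyclic shifts of the copies. Let $\Gamma$ be the log-likelihood of all these ballots.

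Next, for every alternative, add $T^2$ ballots that list only that alternative. Add $T$ more for each member of $A=A_1\cup A_2\cup A_3$. Condition 1 holds. Here $T$ will be a sufficiently large fixed power of $m$. We write $O^*(\cdot)$ to hide powers of $m$ that do not depend on this choice.

Let $\varphi_u(\theta)$ be the probability that $u$ has the highest utility. Then
$$l=T^2U+TV+\Gamma,\qquad U=\sum_u\log\varphi_u,\qquad V=\sum_{u\in A}\log\varphi_u.$$

*Step 2: locating the MLE.* Let $\Pi$ be the orthogonal projection onto the vectors with sum zero. By symmetry and shift invariance, $\nabla\log\varphi_u(0)=b\,\Pi\mathbf 1_u$, where
$$b(1-1/m)=\mathbb E\psi(\zeta_{(1)})\ge\mathbb E\psi(\max(\zeta_1,\zeta_2))>0.$$
Thus $b$ is bounded below by a positive constant, and $b=O^*(1)$ by Lemma 3. Using $\sum_u\varphi_u=1$ and $\varphi_u(0)=1/m$, we find
$$\nabla U(0)=0,\qquad\nabla^2U(0)=-b^2\Pi,\qquad\nabla V(0)=b\,\Pi\mathbf 1_A.$$

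Work on the sum-zero subspace. By Lemma 3, the Hessian of $l/T^2$ is at most $-(b^2/2)I$ on a ball of radius $m^{-O(1)}$ about $0$. Its gradient at $0$ is $O^*(1/T)$. Since $l$ is concave, it has a unique maximizer $\theta^*$, of norm $O^*(1/T)$. Expanding the equation $\nabla l(\theta^*)=0$ gives
$$\theta^*=\frac{\Pi\mathbf 1_A}{bT}+O^*(T^{-2}).\tag{7}$$
So the members of $A$ have higher scores than all other alternatives, and every $\delta_c$ is $O^*(T^{-2})$.

*Step 3: the gates.* Let $\ell$ be the restricted log-likelihood. Let $\Phi_g(x,y,z)$ be the log-likelihood of the $6Q$ ballots made from one list of $g$ with identity permutations. Here $x,y,z$ are the scores of $h,h',g$, and the other scores are suppressed. Set
$$R_g=\sum_{\mathbf i,\mathbf j,\mathbf k}E^g_{i_1j_1k_1}\,\Phi_g(x\circ\mathbf i,\ y\circ\mathbf j,\ z\circ\mathbf k),$$
with the analogous single sum for a seed. A ballot's probability is symmetric in its unlisted alternatives, and the prefixes run over all six permutations. Together with the zero sums of $E^g$, this gives (S).

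When the block is flat, all terms of $R_g$ have the same argument. For $\xi\in\mathbb R^3$, the sum of $\xi\circ\mathbf i$ over the two permutations with $i_1=i$ is
$$\xi_i\,(2,-1,-1)+(\xi_1+\xi_2+\xi_3)(0,1,1).$$
The second term does not depend on $i$, so it disappears when summed against $E^g$. It follows that, when the block is flat,
$$\partial_{h_i}\partial_{h'_j}\partial_{g_k}R_g=\gamma\,E^g_{ijk},$$
where $\gamma$ is the mixed derivative of $\Phi_g$ in the direction $(2,-1,-1)$ in each of $x,y,z$. For a seed the same identity holds with first derivatives.

We evaluate $\gamma$ at $\theta=0$. There, a mixed derivative of $\log\Pr(\pi\mid\theta)$ in distinct alternatives is the joint cumulant of their variables $\psi(X_u)$, conditional on $\pi$. Under this conditioning, the listed utilities are distributed as the top order statistics.

If $g=o$, then $z$ also enters through the prefix and the unlisted copies. This dependence is symmetric, so it contributes nothing to a derivative in the sum-zero direction $(2,-1,-1)$ at a constant $z$.

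Thus $\gamma$ at $0$ is $6Q$ times the expectation (for a seed) or the cumulant (otherwise) in Lemma 4, with $j=3Q'$. In particular it is at least $m^{-O(1)}$.

*Step 4: the MLE is good.* Let $\gamma_g$ be the value of $\gamma$ at the point obtained from $\theta^*$ by flattening the block of $g$. By Lemma 3 and (7), it differs by $O^*(1/T)$ from the value at $0$. Hence $m^{-O(1)}\le\gamma_g\le O^*(1)$. Likewise, the term $T^2U$ gives $\sigma_c\ge b^2T^2/2$.

The third derivatives of $\ell_c$ are $O^*(T^2)$, and the derivatives of $R_g$ of orders $1$ to $4$ are $O^*(1)$. So the derivative estimates in (G1) and (G2) hold with some $K=m^{O(1)}$ that is independent of $T$. Put $\eta=1/(400K)$, and take the power $T$ large enough that $\delta_c\le\eta$ and $\gamma_g\le\eta\sigma_c/100$ throughout. Then the MLE is good.

By Lemma 2 and (7), the set of winners is $A_1$ if $N>0$, and $A_2$ otherwise. The construction takes time polynomial in $m$ and uses only finitely many rational constants that depend on $f$. Taking $Q=C_fr$ proves (a). Applying this to the minimal network, for which $m=O(L)$, proves (b). $\square$

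### 4.3 Kendall Correlation

The experiments of [3] measure agreement between rankings by Kendall correlation. For a total order $\pi$ and the MLE $\theta^*$, put
$$\tau(\pi)=\binom m2^{-1}\sum_{u\text{ above }v\text{ in }\pi}\operatorname{sign}(\theta^*_u-\theta^*_v),$$
so that tied pairs count as zero. A uniformly random order has expected correlation $0$. It is hard to guarantee even slightly more.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Consider either P-L with total orders or a regular density with partial orders, with the number of agents unrestricted. PosSLP reduces in polynomial time to finding an order $\pi$ with $\tau(\pi)\ge m^{-1+\epsilon}$. This holds even on profiles that satisfy Condition 1, have a unique MLE up to shifts, and admit an order with $\tau\ge1/2$.*

**Proof.** Use the profile of Section 4.1 or 4.2. Take $Q$ polynomial in $r$, and large enough that $Q\ge7r$, $m^\epsilon>12r$ and $m^{-1+\epsilon}\le1/2$.

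The MLE is constant on each $A_i$. By (5), these sets are ordered as $A_1,A_3,A_2$ if $N>0$, and in reverse otherwise. Sorting by score gives $\tau\ge3Q^2/\binom m2\ge1/2$.

Let $\tau_0(\pi)$ be the contribution that pairs inside $A_1\cup A_2\cup A_3$ would make to $\tau(\pi)$ if $N$ were positive. It can be computed from $\pi$ alone. The actual contribution is $\tau_0(\pi)$ if $N>0$ and $-\tau_0(\pi)$ otherwise. All other pairs together contribute at most $12r/m<m^{-1+\epsilon}$ in absolute value. So if $\tau(\pi)\ge m^{-1+\epsilon}$, then $N>0$ exactly when $\tau_0(\pi)>0$. $\square$

## 5 Precision in Parameter Estimation

### 5.1 Matching Bounds for Plackett-Luce

We now show that both parts of Theorem 1 are tight.

**Theorem 4.** *Consider P-L with $n$ total orders on $m$ alternatives satisfying Condition 1.*

*(a) Any two distinct scores of the MLE differ by at least $2^{-2^{O(nm)}}$.*

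*(b) The order of the scores, including ties, can be computed in polynomial time with a PosSLP oracle.*

**Proof.** Normalize $\theta_m=0$.

(a) We use the following bound [4]. A nonempty subset of $\mathbb R^k$ defined by $O(k)$ polynomial equations and inequalities of degree at most two, with integer coefficients of at most $B$ bits, contains a point of norm at most $2^{B2^{O(k)}}$.

Suppose $\theta_u^*>\theta_v^*$. Introduce a variable $y_S$ for each of the at most $nm$ suffixes, and one further variable $z$. Consider the system
$$\lambda>0,\quad\lambda_m=1,\quad y_S\lambda(S)=1,\quad\lambda_w\sum_{S\ni w}n_Sy_S=n,\quad z(\lambda_u-\lambda_v)=\lambda_v,$$
where $S$ ranges over suffixes and $w$ over alternatives. By (1), its only solution is given by the MLE. The cited bound applies to $z$, and so
$$e^{\theta^*_u-\theta^*_v}=1+1/z\ge1+\Delta,\qquad\Delta=2^{-2^{Cnm}},$$
for an absolute integer constant $C$.

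(b) By (2), $\|\theta^*\|\le mn\log m!$. On the cube of radius $mn\log m!+1$, the suffix consisting of all alternatives makes $-l$ strongly convex with modulus $2^{-\operatorname{poly}(n,m)}$. The derivatives of $l$ of orders one to three are polynomially bounded. For any prescribed polynomial $p$, the ellipsoid method [9] therefore finds in polynomial time a rational vector $\lambda$ with $\|\log\lambda-\theta^*\|\le2^{-p(n,m)}$.

Starting there, repeat the following step. Compute the Newton direction $\xi=-(\nabla^2l)^{-1}\nabla l$ in the first $m-1$ scores at $\theta=\log\lambda$, and replace $\lambda_u$ by $\lambda_u(1+\xi_u)$. The gradient and Hessian are rational functions of $\lambda$. The Hessian is definite, so elimination needs no pivoting. Each step is thus a fixed sequence of polynomially many rational operations.

Since $\log(1+\xi_u)=\xi_u+O(\xi_u^2)$, the usual Newton estimate shows that an error $\epsilon$ becomes at most $2^{\operatorname{poly}(n,m)}\epsilon^2$. For large enough $p$, the error is below $\Delta/10$ after $O(nm)$ steps. By (a), we then have
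$$\theta^*_u>\theta^*_v\iff\lambda_u>(1+\Delta/2)\lambda_v.$$
The number $\Delta$ is obtained by repeated squaring. Carrying numerators and denominators separately turns each comparison into one PosSLP query. $\square$

### 5.2 Stopping MC-EM

The stopping criterion in [3, Section 4.3] compares the estimation error with the differences between scores. It uses a variance bound that is inversely proportional to the number of Monte Carlo samples.

On the profiles of Theorem 1(b), an error bound that separates the winner from the runner-up requires $2^{\Omega(m)}$ correct binary digits. Bringing that variance bound below the square of the gap requires $2^{2^{\Omega(m)}}$ samples. By Theorem 2(b), the same is true for the normal model with fixed equal variances and partial orders. All these profiles have polynomial size, a concave log-likelihood and a unique MLE up to shifts.

Our results do not cover the normal model on total orders. The proof of Theorem 1 relies on the suffix form (1), and the proof of Theorem 2 relies on the symmetry among unlisted alternatives. We also leave open non-smooth noise such as the Laplace density, and the least possible value of $n_0$.
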